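# Linear Tracing is PSPACE-Complete for Two-Action Graphical Games on Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elkind, Goldberg and Goldberg showed that a representation of all Nash equilibria of a two-action graphical game on a path can be computed in cubic time. We show that, unless P = PSPACE, no polynomial-time algorithm for these games can also say which equilibrium is selected by the linear tracing procedure of Harsanyi and Selten. With payoffs written in binary, deciding whether this procedure leads a given player to a given action is PSPACE-complete. This holds for the uniform prior, even when the procedure has only one possible outcome. The corresponding problem for the limiting logit equilibrium is PSPACE-hard on the same class. Earlier hardness proofs for tracing concern classes of games in which finding any equilibrium is already PPAD-hard. In our games every intermediate game is easy to solve, and the computation is carried out by the way their equilibria are connected.

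**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Computer Applications]: economics

**Keywords:** Graphical games, equilibrium selection, tracing procedure, PSPACE-completeness

## 1. INTRODUCTION

In a graphical game [13], the players are the vertices of a graph, and each player interacts only with its neighbours. The best understood case is that of two actions per player on a path. For an $n$-vertex path, Elkind, Goldberg and Goldberg [7] find one Nash equilibrium in $O(n^2)$ time, and a representation of all of them in $O(n^3)$ time.

Such a game can have exponentially many equilibria, so a prediction of play needs a rule for choosing among them. With the whole equilibrium set in hand, one might expect the standard rules to be easy to apply. We show that two of the best known are PSPACE-hard.

### 1.1 Background

Both rules follow a curve of equilibria as a parameter changes. In the *linear tracing procedure* [11, 12], the players first respond to a prior belief about each other, and weight is then shifted from the prior to actual play. The *limiting logit equilibrium* [15] is reached by starting with completely noisy responses and removing the noise. Curve-following is also used in practice to solve graphical games [3].

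The closest earlier result is due to Goldberg, Papadimitriou and Savani [10], who prove that linear tracing is PSPACE-complete for two-player games with many actions. Their proof passes through two-action graphical games of degree 3 that evaluate a Brouwer function by a circuit and feed the output back to the input. These are the games used to prove that finding any equilibrium is PPAD-hard. By [7], they cannot be simulated on a two-action path unless PPAD is tractable. Deligkas, Fearnley and Savani [6] do obtain PPAD-hardness on paths, with up to 400 actions per player.

There is a precedent in linear programming for an easy problem with a hard solution path: some questions about the route of the simplex method are PSPACE-complete [1, 8].

### 1.2 Our Results

Throughout, payoffs are rational numbers written in binary. The selection rules are defined in Section 2.

**THEOREM 1.** *Given a two-action graphical game on a path, a player $V$ and an action, it is PSPACE-complete to decide whether linear tracing from the uniform prior leads to an equilibrium in which $V$ plays that action with probability 1. Hardness holds even for games in which tracing leads to exactly one equilibrium.*

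The answer in our instances survives all sufficiently small perturbations of the payoffs, so the hardness does not come from ties. The class of games is as small as one could ask for in two respects: with fewer actions there is no choice, and with smaller degree the game splits into pieces with at most two players.

**THEOREM 2.** *Given a two-action graphical game on a path and a player $V$ who plays the same pure action in all limiting logit equilibria, it is PSPACE-hard to determine that action.*

The proofs have two parts. In Section 3 we let the payoffs vary freely with time. Pairs of adjacent players store bits, and a circuit is evaluated as time advances. Bits held in slowly modulated bistable devices are familiar from the physics of computation [14], and we use Bennett's method [2] to erase intermediate results. The main difficulty is to move bits past each other on a path. We do this by routing a pure equilibrium through a mixed one (Lemma 2). We then make the curve of equilibria shuttle backwards and forwards in time, performing one step of a long computation on each forward trip.

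In Sections 4–6 we obtain this time dependence from a single fixed game. As observed in [7], an indifferent player imposes a fractional linear relation between its two neighbours. Under tracing, one coefficient of this relation varies with time, and we show that compositions of such relations can approximate all the payoffs we need. The relations are enforced by a two-way variant of the arithmetic gadgets of [9].

## 2. PRELIMINARIES AND NOTATION

We call the two actions $+1$ and $-1$, and identify a mixed strategy with its mean $x\in[-1,1]$. The *advantage* $F_V$ of a player $V$ is half the difference between its expected payoffs from $+1$ and from $-1$. It is affine in the strategy of each neighbour. Every such function is an advantage, since we may pay the player $x_VF_V$. We therefore specify games by their advantages.

A profile is an equilibrium if $x_V=1$ whenever $F_V>0$, and $x_V=-1$ whenever $F_V<0$. It is *strict* if in addition no $F_V$ is zero. The *regret* of $V$ is $|F_V|-x_VF_V$, and in an *$\epsilon$-equilibrium* all regrets are at most $\epsilon$. Changing $F_V$ by $\delta$ changes the regret by at most $2\delta$.

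Distances are in the maximum norm. A subset of a space is *clopen* if it is both closed and open in that space. A clopen set contains every connected component that it meets.

*Definition 1.* For a game $G$ and $t\in[0,1]$, let $G^t$ have advantages $tF_V(x)+(1-t)F_V(0)$. Here the profile $0$ is the uniform prior. Set
$$\mathcal L(G)=\{(t,x)\mid x\text{ is an equilibrium of }G^t\}.$$
Linear tracing *leads to* $x$ if a path in $\mathcal L(G)$ joins a point with $t=0$ to $(1,x)$.

*Definition 2.* Let $\mathcal Q(G)$ be the set of pairs $(\lambda,x)$ with $\lambda\ge0$ and $x_V=\tanh(\lambda F_V(x))$ for all $V$. A *limiting logit equilibrium* is a limit point of $x$, as $\lambda\to\infty$, on the component of $\mathcal Q(G)$ that contains $(0,0)$.

Browder's theorem [4] states that the fixed points of a continuous family of self-maps of a cube, indexed by a compact interval, have a connected component that meets both ends of the interval. The set $\mathcal L(G)$ is semialgebraic, so its components are path-connected. Hence both rules always have an outcome.

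We reduce from OTHER END OF THIS LINE. The input consists of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$. There is an arc from $z$ to $z'$ if $S(z)=z'$ and $P(z')=z$. The string $0^n$ has an outgoing arc and no incoming arc, so it starts a line of distinct strings
$$z_0=0^n,\ z_1,\ \dots,\ z_L .$$
Among these, only $z_L$ has $P(S(z))\ne z$. Computing $z_L$ is PSPACE-complete ([16]; see also [10, Theorem 1]). So is computing its first bit, since the answer to a decision problem can be recorded in a new bit by one extra arc.

## 3. GAMES THAT CHANGE WITH TIME

*Definition 3.* A *schedule* of length $T$ is a family $H=(H_\tau)_{0\le\tau\le T}$ of games on a path with advantages
$$F_k=a_k(\tau)x_{k-1}+b_k(\tau)x_{k+1}+c_k(\tau).$$
At integer times, the coefficients are multiples of $1/4$ in $[-2,2]$. On each *step* between consecutive integers, they are interpolated linearly. We write $E_\epsilon(H)$ for the compact set of pairs $(\tau,x)$ such that $x$ is an $\epsilon$-equilibrium of $H_\tau$.

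We divide the path into *cells* of two adjacent players. A cell with strategies $(p,q)$ is *idle* if $F_p=q$ and $F_q=p$. An idle cell has exactly three equilibria: $(1,1)$, $(-1,-1)$ and $(0,0)$. We call them the *states* $\mathtt 1$, $\mathtt 0$ and $*$, respectively.

The goal of this section is the following theorem.

**THEOREM 3.** *There is an absolute constant $\epsilon\in(0,1/4]$ with the following property. Given $S$ and $P$, one can construct in polynomial time a schedule $H$, with all cells idle in $H_T$, such that some clopen set $N\subseteq E_\epsilon(H)$ satisfies:*

1. *$N$ contains every point of $E_\epsilon(H)$ with $\tau=0$.*
2. *If $(T,x)\in N$, then $x$ is within $1/4$ of the pure profile $x^*$ in which $n$ designated cells spell $z_L$ and all other cells are in state $\mathtt 0$.*

### 3.1 Three Gadgets

A *gadget* is a schedule in which all cells are idle at the first and last times. It *joins* a set $\Sigma$ of tuples of states to a set $\Sigma'$ if $E_0$ has a clopen subset whose slice at the first time is $\Sigma$ and whose slice at the last time is $\Sigma'$. We omit braces around singletons.

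Joins can be combined by taking unions, by running gadgets in succession, and by reversing time. We may also add idle cells in any fixed states, because the equilibria of an idle cell are isolated.

To prove a join, we give a clopen set for each step and check that consecutive slices agree. Our usual test is that if the equilibria in an open region form a closed set, then that set is clopen. In particular, a pure profile that is strict throughout a step gives a clopen set.

The first gadget acts on three consecutive cells. Let $u$ and $u'$ be the strategies of the two players adjacent to the middle cell. Choose functions $\ell\in\{1,u,-u,-2u-1\}$ and $\ell'\in\{1,u',-u'\}$.

**LEMMA 1 (Write).** *There is a gadget that keeps the outer cells idle and has the following property. For any outer states with $\ell,\ell'\in\{-1,1\}$, it joins the middle state $\mathtt 0$ to $\mathtt 1$ if $\ell=\ell'=1$, and to $\mathtt 0$ otherwise.*

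PROOF. Give the middle cell $(p,q)$ these advantages at times $0,\dots,5$:
$$(q,p),\quad(-1,-1),\quad(\ell,-1),\quad(\ell,\;p+\ell'-1),\quad(\ell+q-1,\;p+\ell'-1),\quad(q,p).$$
Fix the outer states. The profile $(-1,-1)$ is strict throughout step 1. In steps 2 and 3, take all equilibria. The games at times 1 and 3 have the unique equilibria $(-1,-1)$ and $(\ell,\min(\ell,\ell'))$, respectively.

If $\ell=\ell'=1$, then $(1,1)$ is strict throughout steps 4 and 5. Otherwise, take all equilibria in step 4 as well. At time 4, one player has a negative advantage whatever its partner does, and this forces the partner to play $-1$ too. So $(-1,-1)$ is the only equilibrium at time 4, and it is strict throughout step 5. □

We can thus *write* into a cell in state $\mathtt 0$ a copy of a neighbouring bit, its negation, or a conjunction of such literals from the two sides. By reversing time, we can *erase* a cell that is known to hold such a value.

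The next gadget changes a bit without keeping a copy of it. It acts on two adjacent cells, the *target* and the *control*. We list the state of the target first.

**LEMMA 2 (Slide).** *For any bits $a,b$, there is a gadget that joins $(a,b)$ to $(\bar a,b)$, and joins each of $(\mathtt 0,\bar b)$ and $(\mathtt 1,\bar b)$ to itself.*

PROOF. Renaming the actions of both players in a cell exchanges $\mathtt 0$ with $\mathtt 1$ and preserves idleness. So we may assume that $a=b=\mathtt 1$. Number the players along the path so that the target is $(x_1,x_2)$ and the control is $(x_3,x_4)$. Set
$$F_1=x_2,\qquad F_2=x_1-\beta(1+x_3),\qquad F_3=x_4+\alpha x_2-\gamma,\qquad F_4=x_3,$$
where $(\alpha,\beta,\gamma)$ passes through
$$(0,0,0),\quad(1,0,\tfrac32),\quad(1,\tfrac34,\tfrac32),\quad(1,\tfrac34,\tfrac12),\quad(0,0,0).$$

In the states $(\mathtt 0,\mathtt 0)$ and $(\mathtt 1,\mathtt 0)$ we have $F_2=x_1$ and $F_3\le-1+\alpha-\gamma\le-1/2$. Both states are therefore strict throughout. We claim that $(\mathtt 1,\mathtt 1)$ is joined to $(*,*)$.

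- *Step 1.* The profile $(1,1,1,1)$ is strict, since $F_2=1$ and $F_3\ge1/2$.

- *Step 2.* Consider the equilibria with $x_2,x_3>0$. They have $x_1=x_4=1$ and $F_3=x_2-1/2\ge0$. If $x_3<1$, then $F_3=0$, so $x_2=1/2$. This forces $F_2=0$, that is, $\beta(1+x_3)=1$. Hence all these equilibria satisfy $x_2\ge1/2$ and $x_3\ge1/3$, and they form a closed set.

  At $\beta=0$ the only one is $(1,1,1,1)$. At $\beta=3/4$, the value $x_3=1$ would give $F_2<0$, so the only one is $(1,\frac12,\frac13,1)$.

- *Step 3.* Consider the equilibria with $|x_2|,|x_3|<1$. Here $F_2=F_3=0$, so
$$x_1=\tfrac34(1+x_3)>0,\qquad x_4=\gamma-x_2>-\tfrac12 .$$
The conditions for players 1 and 4 give $x_2\ge0$ and $x_3\ge0$, and $x_1\le1$ gives $x_3\le1/3$. If $x_2>0$, we obtain in turn $x_1=1$, $x_3=1/3$, $x_4=1$ and $x_2=\gamma-1\le1/2$. These equilibria therefore form a closed set.

  At $\gamma=3/2$ we have $x_2\ge1/2$, so the only one is $(1,\frac12,\frac13,1)$. At $\gamma=1/2$ we must have $x_2=0$, so the only one is $(\frac34,0,0,\frac12)$.

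- *Step 4.* The only equilibrium in the open cube is $(\beta,0,0,\gamma)$. It moves from $(\frac34,0,0,\frac12)$ to the origin.

This proves the claim. Now run the four steps in reverse, with the actions of the target renamed. This joins $(*,*)$ to $(\mathtt 0,\mathtt 1)$, and again fixes $(\mathtt 0,\mathtt 0)$ and $(\mathtt 1,\mathtt 0)$. □

In other words, we can flip the target exactly when the control equals $b$, provided that the target has a known value in that case.

The last gadget makes the curve of equilibria reverse its direction in time.

**LEMMA 3 (Turn).** *There is a gadget on two cells that joins $(\mathtt 0,\mathtt 0)$ to itself, joins $\{(\mathtt 0,\mathtt 1),(*,\mathtt 1)\}$ to $\emptyset$, and joins $\emptyset$ to $\{(\mathtt 0,\mathtt 1),(*,\mathtt 1)\}$.*

PROOF. Let the first cell be $(p,q)$. Keep the second cell idle, and let $u$ be the strategy of its player adjacent to $q$. Set $F_p=q$ and $F_q=p+\beta(1+u)$, where $\beta$ passes through $0,1,0$.

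If $u=-1$, the first cell is idle throughout. If $u=1$, consider the equilibria with $\tau<1$ and $p<1/2$. They have $q=F_p\le0$, so $F_q=p+2\beta\le0$. Hence $p\le0$ and $\tau=\beta\le1/2$, and they form a closed set. Its first slice consists of the states $\mathtt 0$ and $*$, and its last slice is empty. The remaining join follows by symmetry in time. □

### 3.2 Evaluating Circuits

**LEMMA 4.** *There is a gadget on four cells that joins $(a,\mathtt 0,\mathtt 0,b)$ to $(a\oplus b,\mathtt 0,\mathtt 0,b)$ for all bits $a,b$.*

PROOF. Call the cells $c_1,\dots,c_4$, and apply the following sequence.

| Operations | Resulting states |
|---|---|
| write $c_3=c_4$; write $c_2=c_1\wedge c_3$ | $(a,\ ab,\ b,\ b)$ |
| flip $c_1$ if $c_2=\mathtt 1$ | $(a\bar b,\ ab,\ b,\ b)$ |
| flip $c_2$ if $c_3=\mathtt 0$ | $(a\bar b,\ a\vee\bar b,\ b,\ b)$ |
| erase $c_3=c_4$; write $c_3=\neg c_2$ | $(a\bar b,\ a\vee\bar b,\ \bar ab,\ b)$ |
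| erase $c_2=\neg c_3$; write $c_2=c_3$ | $(a\bar b,\ \bar ab,\ \bar ab,\ b)$ |
| flip $c_1$ if $c_2=\mathtt 1$ | $(a\oplus b,\ \bar ab,\ \bar ab,\ b)$ |
| erase $c_3=c_2$; write $c_3=c_4$ | $(a\oplus b,\ \bar ab,\ b,\ b)$ |
| erase $c_2=c_1\wedge c_3$; erase $c_3=c_4$ | $(a\oplus b,\ \mathtt 0,\ \mathtt 0,\ b)$ |

When the conditions of the three flips hold, their targets equal $\mathtt 1$, $\mathtt 0$ and $\mathtt 0$, respectively. So Lemma 2 applies to each of them. □

Use every third cell as a *register*, and keep the cells between registers in state $\mathtt 0$. Three applications of Lemma 4, in alternating directions, exchange the contents of consecutive registers. We can therefore permute the registers at will.

To evaluate an AND gate with possibly negated inputs, place a fresh register between the two inputs. Copy the inputs through the intervening cells, write the conjunction, and erase the copies.

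Consequently, for any circuit $C$, polynomially many gadgets perform
$$w\leftarrow w\oplus C(v),$$
where $v$ and $w$ are disjoint blocks of registers. We evaluate $C$ in work registers, add its outputs to $w$, and run the evaluation backwards to clear the work registers [2].

### 3.3 Following the Line

PROOF OF THEOREM 3. The first cell of the path is a *direction cell* $d$. The second is a register $e$. The remaining registers form two $n$-bit blocks $z,z'$ and the work space.

In $H_0$ every advantage is $-1$. In $H_1$ every cell is idle. The profile in which everyone plays $-1$ is the only equilibrium of $H_0$, and it is strict throughout this opening step. The schedule then runs the following stages.

1. Apply the turn gadget to $(d,e)$.
2. Perform $e\leftarrow e\oplus[z\ne0^n]$.
3. Write $e=[d=\mathtt 0]$. This is Lemma 1 with $\ell'=1$ and $\ell=-2u-1$, which equals $1$ when $d=\mathtt 0$ and $-1$ when $d=*$.
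4. Perform $z'\leftarrow z'\oplus e\cdot S(z)$, then $z\leftarrow z\oplus e\cdot P(z')$, then $z\leftarrow z\oplus z'$, then $z'\leftarrow z'\oplus e\cdot z$.
5. Erase $e$ by reversing stage 3.
6. Perform $e\leftarrow e\oplus[P(S(z))=z]$.
7. Apply the turn gadget to $(d,e)$.

Write $(d,e,z)$ for a state in which all other cells are $\mathtt 0$, and let
$$\Sigma=\{(d,\mathtt 1,z_i)\mid d\in\{\mathtt 0,*\},\ 1\le i\le L-1\}.$$
By Lemma 3, stage 1 joins $(\mathtt 0,\mathtt 0,z_0)$ to $\Sigma\cup\{(\mathtt 0,\mathtt 0,z_0)\}$. Stage 2 clears $e$ in all of these states. Stages 3–5 replace $z_i$ by $z_{i+1}$ when $d=\mathtt 0$, and change nothing when $d=*$. After stage 6 we therefore have the set $\Sigma\cup\{(\mathtt 0,\mathtt 0,z_L)\}$. Stage 7 joins this set to the single state $(\mathtt 0,\mathtt 0,z_L)$. This proves the theorem for exact equilibria.

It remains to find an $\epsilon$ that does not depend on $S$ and $P$. The construction uses a fixed finite list of schedules, each on at most three cells: the opening step on one cell, and the variants of Lemmas 1–3. For these it uses a fixed finite list of clopen sets $\Gamma\subseteq E_0$. Choose $\rho\in(0,1/4]$ so that each $\Gamma$ has distance more than $2\rho$ from $E_0\setminus\Gamma$. By compactness, there is a rational $\epsilon\in(0,1/4]$ such that:

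- for each schedule on the list, every point of $E_\epsilon$ is within $\rho$ of $E_0$;
- every $\epsilon$-equilibrium of an idle cell, or of a cell of $H_0$, is within $\rho$ of an exact one.

Let $\Gamma^\epsilon$ consist of the points of $E_\epsilon$ within $\rho$ of $\Gamma$. Its complement in $E_\epsilon$ consists of the points within $\rho$ of $E_0\setminus\Gamma$, so $\Gamma^\epsilon$ is clopen. Its first and last slices consist exactly of the $\epsilon$-equilibria within $\rho$ of the corresponding slices of $\Gamma$.

In the opening step the cells do not interact. Afterwards, the cells outside the current gadget are idle and do not interact with it. So we can repeat the construction above, replacing each $\Gamma$ by $\Gamma^\epsilon$, and each fixed state of an idle cell by the $\epsilon$-equilibria within $\rho$ of it. Consecutive slices still agree, and the union of the pieces is the required set $N$. □

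## 4. COMPOSING FRACTIONAL LINEAR MAPS

Fix $\delta=\epsilon/8$. From now on we measure time by $\mu\in[1,2]$, where $\tau=T(2-\mu)$. The coefficients of a schedule are then $4T$-Lipschitz functions of $\mu$.

*Definition 4.* A *link* is a map
$$v\mapsto\frac{Bv+D\mu}{Av+C}$$
with rational constants $A,B,C,D$. A *chain* is a sequence of links. For a given $\mu$, a *$\theta$-run* of a chain is a sequence $w_0,\dots,w_j$ in which $w_0\in[-1,1]$ and each later $w_i$ is within $\theta$ of the image of $w_{i-1}$ under the $i$th link.

**LEMMA 5.** *Let $a(\mu)$ and $c(\mu)$ be coefficients of a schedule of length $T$. In time polynomial in $T$, one can construct a chain of $r$ links, a positive integer $R$, and a rational $\theta\in(0,1/4]$, where $r,R,\theta$ depend only on $T$, such that the following hold for all $\mu\in[1,2]$.*

1. *For every $\theta$-run $w_0,\dots,w_{j-1}$ with $j\le r$, the $j$th link at $w_{j-1}$ has denominator at least $\theta$ and value in $[-1/2,1/2]$.*
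2. *Every $\theta$-run $w_0,\dots,w_r$ satisfies $|Rw_r-a(\mu)w_0-c(\mu)|\le\delta$.*

PROOF. We first construct a chain whose exact output on input $w_0$ is within $\delta/2$ of $aw_0+c$.

*Exact operations.* A single link can multiply by a constant, add a constant multiple of $\mu$, or map $v$ to $\mu/v$. Suppose that $\eta>0$ and $|\eta v|\le1/2$. For rational $s$, the three links
$$v_1=\frac{v}{1-\eta v},\qquad v_2=\frac{s\eta v_1+\mu}{1+\eta v_1},\qquad v_3=\frac{\mu-v_2}{\eta}$$
give $v_2=\mu-\eta(\mu-s)v$, and hence $v_3=(\mu-s)v$. The three links
$$v_1=\mu-\eta v,\qquad v_2=\frac{\mu-v_1}{\eta v_1},\qquad v_3=\frac{v_2}{1+\eta v_2}$$
give $v_2=v/(\mu-\eta v)$, and hence $v_3=v/\mu$.

We can now compute $1/v$ as $(\mu/v)/\mu$. To add a monomial $D\mu^j$, we multiply by $\mu^{1-j}$, add $D\mu$, and multiply by $\mu^{j-1}$. Hence we can add any rational polynomial in $\mu$.

*Multiplying by a positive function.* Let $g(\mu)>0$ be efficiently computable, and suppose that $g$, $1/g$ and the Lipschitz constant of $g$ are at most $\mathrm{poly}(T)$. Put $\varphi=g^{-1/2}$, and let $\xi$ be a sufficiently small inverse polynomial in $T$.

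On an interval of length 1, the Bernstein polynomial of degree $k$ approximates a $\Lambda$-Lipschitz function to within $\Lambda/(2\sqrt k)$. After rounding the sampled values, this gives in polynomial time rational polynomials $\pi_1$ and $\pi_2$ within $\xi^2$ of $\varphi$ and $1/\varphi$, respectively. The exact operations then compute
$$v\mapsto\frac1\xi\left(\pi_2-\frac1{\pi_1+\xi v}\right).$$
For $|v|\le3$, the result is within $\xi\cdot\mathrm{poly}(T)$ of $gv$, because
$$\frac1\xi\left(\frac1\varphi-\frac1{\varphi+\xi v}\right)=\frac{gv}{1+\xi v/\varphi}.$$

*Multiplying by $a$.* Let $\delta'=\delta/8$ and $h=\delta'/(4T)$. Choose one rational zero $s_i$ of $a$, with $O(\log T)$ bits, for each of its at most $T$ changes of sign. Choose $\sigma=\pm1$ so that $\sigma a\prod_i(\mu-s_i)\ge0$ on $[1,2]$. Define
$$\tilde a=\sigma\max(|a|,\delta')\prod_i\frac{\mu-s_i}{\max(|\mu-s_i|,h)}.$$
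Where $|a|>\delta'$, every $|\mu-s_i|$ exceeds $h$, so $\tilde a=a$. Elsewhere, both $|a|$ and $|\tilde a|$ are at most $\delta'$. Thus $|\tilde a-a|\le2\delta'$.

Multiply the input by the fractions in the product, one at a time, and then by $\sigma\max(|a|,\delta')$. Each multiplication uses the operations above. The fractions have absolute value at most 1, and the last factor at most 2. So the accumulated error is $\xi\cdot\mathrm{poly}(T)$, which we make at most $\delta'$. Finally, add a polynomial within $\delta'$ of $c$. The total error is at most $4\delta'=\delta/2$.

*Scaling and stability.* The polynomials used have polynomial degree and bit length. So the inputs to the three-link operations are bounded by $2^{\mathrm{poly}(T)}$, independently of $\eta$, and a single $\eta=2^{-\mathrm{poly}(T)}$ serves throughout. All values are then at most $2^{\mathrm{poly}(T)}$, and all denominators at least $2^{-\mathrm{poly}(T)}$, in absolute value. By continuity, each denominator has a fixed sign for $(w_0,\mu)\in[-1,1]\times[1,2]$. We make it positive by negating the four constants of the link if necessary.

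Pad the chain with identity links to a length $r$ that depends only on $T$. Rescaling the input or output of a link gives another link. So we may divide all values after $w_0$ by an integer $R=2^{\mathrm{poly}(T)}$ that brings them into $[-1/4,1/4]$.

Within distance $2^{-\mathrm{poly}(T)}$ of its exact input, each link keeps at least half of its denominator and is $2^{\mathrm{poly}(T)}$-Lipschitz. Since $r$ is polynomial, induction along the chain shows that a $\theta$-run stays within $2^{\mathrm{poly}(T)}\theta$ of the exact values, provided that $\theta=2^{-\mathrm{poly}(T)}$ is small enough. Both claims follow. □

## 5. THE TRACING PROCEDURE

### 5.1 The Game

Take the schedule $H$ of Theorem 3, and call its players the *main players*. Write the advantage of each main player $Y$ as a sum of terms $a(\mu)x_X+c(\mu)$, one for each neighbour $X$. The constant term is assigned to one of the neighbours. For each ordered pair $(X,Y)$ of neighbours, Lemma 5 gives a chain for the corresponding term.

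For this chain, attach to $X$ an *arm*, which is a path of new players
$$M_1,W_1,M_2,W_2,\dots,M_r,W_r$$
with $M_1$ adjacent to $X$. Delete the edge between $X$ and $Y$. In its place, join the last player of the arm for $(X,Y)$ to the last player of the *opposite arm*, the one for $(Y,X)$. The resulting graph is a path.

Within an arm, let $m_j$ and $w_j$ be the strategies of $M_j$ and $W_j$, and let $w_0=x_X$. Let $w'_r$ be the strategy of the last player of the opposite arm, and put $m_{r+1}=w'_r$. If the $j$th link has constants $A,B,C,D$, set
$$F_{M_j}=Bw_{j-1}+D-(Aw_{j-1}+C)w_j,\qquad F_{W_j}=m_j-\tfrac12m_{j+1}.$$
For a main player $X$, set
$$F_X=2^rR\sum m_1,$$
where the sum is over the one or two arms attached to $X$. Call this game $G$. In each arm, the players $W_j$ evaluate the chain, while the players $M_j$ carry the result of the opposite arm back to $X$.

Choose $\zeta=2^{-\mathrm{poly}(T)}$ with $2\zeta<\theta^2$ and $(2^{r+3}R+2)\zeta\le\delta$. Let $\hat G$ be any game on the same path whose payoffs are within $\zeta$ of those of $G$.

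**LEMMA 6.** *Let $(t,x)\in\mathcal L(\hat G)$ with $t\ge1/2$, and put $\mu=1/t$ and $\tau=T(2-\mu)$. Then the advantage of each main player in $\hat G^t$, divided by $t$, is within $3\delta$ of its advantage in $H_\tau$. If $\hat G=G$, then $t$ and the strategies of the main players determine all other strategies.*

PROOF. Divide all advantages by $t$. In $G^t$ this gives $F_V(x)+(\mu-1)F_V(0)$, which is $F_V$ with its constant term multiplied by $\mu$. In $\hat G^t$ it gives the same expression up to an error of $2\zeta$.

Fix an arm, and suppose inductively that $w_0,\dots,w_{j-1}$ is a $\theta$-run. Let $w^*\in[-1/2,1/2]$ be the image of $w_{j-1}$ under the $j$th link. The advantage of $M_j$ is within $2\zeta$ of
$$(Aw_{j-1}+C)(w^*-w_j),$$
and the first factor is at least $\theta$.

If $w_j>w^*+\theta$, this advantage is negative, so $m_j=-1$. Then the advantage of $W_j$ is negative whatever $m_{j+1}$ is. Hence $w_j=-1$, a contradiction. The case $w_j<w^*-\theta$ is symmetric. Thus $w_0,\dots,w_r$ is a $\theta$-run.

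In particular, $|w_j|\le3/4$ for $j\ge1$. So each $W_j$ is indifferent, and $|m_j-m_{j+1}/2|\le2\zeta$. It follows that $|m_1-2^{-r}w'_r|\le4\zeta$. The advantage of $X$ is therefore within $\delta$ of $\sum Rw'_r$. By Lemma 5, applied to the opposite arms, this sum is within $2\delta$ of the advantage of $X$ in $H_\tau$.

If $\hat G=G$, the same argument gives $w_j=w^*$ and $m_j=m_{j+1}/2$ exactly. □

### 5.2 PSPACE-completeness

PROOF OF THEOREM 1. By Lemma 6, at any point of $\mathcal L(\hat G)$ with $t\ge1/2$, the main players have regret at most $6\delta\le\epsilon$ in $H_\tau$. Keeping only their strategies therefore gives a continuous map
$$\mathcal L(\hat G)\cap\{t\ge1/2\}\longrightarrow E_\epsilon(H).$$
The preimage of $N$ is clopen in the domain. It contains the whole slice $t=1/2$, since there $\tau=0$. Adding all points with $t<1/2$ gives a clopen subset of $\mathcal L(\hat G)$. Every path that starts at $t=0$ stays in this subset.

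Suppose that tracing leads to $x$. By Theorem 3, the main players are within $1/4$ of $x^*$. In $H_T$, the advantage of a main player is the strategy of its partner. This has absolute value at least $3/4>3\delta$, and its sign is the one prescribed by $x^*$. By Lemma 6, the main players therefore play exactly $x^*$.

Let $V$ be a player in the cell that holds the first bit of $z$. Then $V$ plays $+1$ if the first bit of $z_L$ is 1, and $-1$ otherwise. This proves hardness, for $G$ and for all its perturbations $\hat G$. For $G$ itself, Lemma 6 also shows that the outcome is unique.

For membership in PSPACE, take any instance, and say that the action in question is $+1$. Define the convex sets
$$Z_0=\{(0,x)\},\qquad Z_1=\{(1,x)\mid x_V=1\},$$
where $x$ ranges over all profiles. Since $\mathcal L(G)$ is closed, the answer is yes exactly when a path in $\mathcal L(G)\cup Z_0\cup Z_1$ joins a chosen point of $Z_0$ to a chosen point of $Z_1$. This union is defined by polynomially many polynomial inequalities of bounded degree. Deciding whether two points of such a set are connected is in PSPACE [5]. □

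## 6. THE LIMITING LOGIT EQUILIBRIUM

We use the same path and the same chains. The time dependence now comes from the noise in the responses of the players $M_j$.

PROOF OF THEOREM 2. Let $\Delta\ge1$ bound $|D|$ over all links. Choose rationals $\kappa,\omega,K$ of polynomial bit length with
$$0<\kappa\le10^{-3},\qquad(2+9\Delta)\kappa\le\theta^2,\qquad|\omega-\tanh1|\le\kappa,\qquad K\ge4R\kappa^{-r}/\delta.$$
For each link, let $\tilde D=D$ if $D\ne0$, and $\tilde D=\kappa$ otherwise. Define a game $G$ by
$$F_{M_j}=\frac{(Aw_{j-1}+C)w_j-Bw_{j-1}-\tilde D}{\tilde D},\qquad F_{W_j}=-\mathrm{sgn}(\tilde D)\,K\,(m_j-\omega-\kappa m_{j+1}),$$
$$F_X=KR\kappa^{-r}\sum\bigl(m_1-\omega(1+\kappa+\dots+\kappa^{r-1})\bigr).$$
Let $(\lambda,x)\in\mathcal Q(G)$ with $\lambda\ge1$. Put $\mu=1+1/\lambda$ and $\tau=T(2-\mu)$.

We first show that every arm carries a $\theta$-run. Suppose that this holds up to $w_{j-1}$, and define $w^*$ as before. Let $\tilde w$ be the value of the link when $D$ is replaced by $\tilde D$. Then $|\tilde w-w^*|\le2\kappa/\theta$, so $|\tilde w|\le3/4$. The equation $m_j=\tanh(\lambda F_{M_j})$ is equivalent to
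$$w_j-\tilde w=\frac{\tilde D\,(\operatorname{artanh}m_j-1)}{\lambda\,(Aw_{j-1}+C)}.\tag{1}$$

Suppose that $|m_j-\tanh1|>3\kappa$, and let $\sigma$ be the sign of $\tilde D(m_j-\tanh1)$. By (1), we have $\sigma w_j>\sigma\tilde w\ge-3/4$. On the other hand, $\sigma F_{W_j}<-K\kappa\le-1$, so $\sigma w_j<-\tanh1<-3/4$. This is a contradiction.

Hence $|m_j-\tanh1|\le3\kappa$. The derivative of $\operatorname{artanh}$ is less than 3 on this range, so (1) gives
$$|w_j-w^*|\le(2+9\Delta)\kappa/\theta\le\theta.$$
This completes the induction.

Since $|w_j|\le3/4<\tanh1$, we have $|F_{W_j}|\le1$, that is, $|m_j-\omega-\kappa m_{j+1}|\le1/K$. Summing along the arm gives
$$\bigl|m_1-\omega(1+\kappa+\dots+\kappa^{r-1})-\kappa^rw'_r\bigr|\le2/K.$$
Thus $f=F_X/K$ is within $\delta$ of $\sum Rw'_r$, and so within $3\delta$ of the advantage of $X$ in $H_\tau$. Moreover, $x_X=\tanh(\lambda Kf)$, so
$$|f|-x_Xf=|f|\bigl(1-\tanh(\lambda K|f|)\bigr)\le1/K\le\delta.$$
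The main players therefore have regret at most $7\delta\le\epsilon$ in $H_\tau$.

The value $\lambda=1$ corresponds to $\tau=0$. As in Section 5.2, it follows that every point with $\lambda\ge1$ on the component of $(0,0)$ is mapped into $N$. As $\lambda\to\infty$ we have $\tau\to T$. Since $N$ is closed, the main players are within $1/4$ of $x^*$ in every limiting logit equilibrium.

Along a sequence that converges to such an equilibrium, each $f$ eventually has absolute value at least $1/2$ and the sign prescribed by $x^*$. Hence $\tanh(\lambda Kf)$ tends to the corresponding coordinate of $x^*$. The player $V$ of Section 5.2 again reveals the first bit of $z_L$. □

## 7. OPEN PROBLEMS

Our payoffs have polynomially many bits, and the chains of Section 4 use this precision. We do not know whether Theorems 1 and 2 hold when the payoffs are integers of polynomial magnitude.

The schedules of Section 3 consist of polymatrix games, in which each payoff is a sum of contributions from the separate neighbours. The final games do not have this form, because $F_{M_j}$ contains the product $w_{j-1}w_j$. This product is what allows the influence of one main player on another to change sign over time. Is linear tracing solvable in polynomial time for two-action polymatrix games on a path?

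Finally, our results concern particular equilibria. They do not settle the question, raised in [7], of whether some equilibrium of a two-action game on a bounded-degree tree can be found in polynomial time.
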